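\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KS}{\mathrm{KS}}
\allowdisplaybreaks

\title{Dynamic Transfer Learning without Discrepancy Assumptions:\\ A Harmonic Law for Reversibly Evolving Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic transfer learning uses a labeled, evolving source task to learn an unlabeled, evolving target task when the two are related only at the start. Its existing error bounds take the discrepancy between consecutive tasks as an input, and they grow linearly with the number $N$ of time stamps. We show that closeness of the two histories can instead be derived from a symmetry. Suppose that both tasks are driven by an unknown reversible Markov kernel from a common stationary state, with no condition on step sizes, mixing or labels. If time stamp $j$ is weighted by $1/j$, then the target error of every hypothesis is within $O(1/\sqrt{\log N})$ of its source training error, uniformly and in expectation. This holds for every o-minimal hypothesis class, including halfspaces and neural networks of fixed architecture. For halfspaces, and for every such class of infinite Littlestone dimension, the rate is optimal among all fixed weightings, and equal weights leave a constant gap. When examples evolve independently, we obtain a polynomial rate on the newest target task. For thresholds, the pooled discrepancy in that setting has the exact order $N^{-1/3}$. Finite VC dimension is not sufficient for the harmonic law, and without reversibility the gap vanishes exactly for the classes of finite Littlestone dimension.
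\end{abstract}

\section{Introduction}
A classifier trained on a source task transfers to an unlabeled target task when the two are close in a divergence defined by the hypothesis class~\cite{bendavid}. In many applications, closeness is known only at one moment. Two cameras are calibrated together and then age separately, or one product catalog is copied to two markets and then edited in each. Labels keep arriving for one copy, and predictions are needed for the other.

Wu and He~\cite{wuhe} formalized this problem as dynamic transfer learning. Their bound holds for all hypotheses simultaneously, so it also covers models fitted with unlabeled target data. It contains the historical target errors, which cannot be observed. It also contains the term $\frac{N+2}{2}(\tilde d+\tilde\lambda)$, where $\tilde d$ and $\tilde\lambda$ measure the largest change in inputs and labels between consecutive tasks. The later bound of Wang et al.~\cite{evolunet} is linear in $N$ as well. Both become vacuous once the tasks have travelled a constant distance. This leaves open whether a long source history can certify a model on a target that has evolved separately for equally long.

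The algorithm of~\cite{wuhe} suggests a way to approach the question. It places all tasks on one line, with the source read backward in time and the target read forward, and it treats all consecutive pairs as instances of one meta-learning problem. Suppose that one Markov kernel drives both tasks from a stationary state. Then the backward and forward pairs of states have the same law exactly when the kernel is \emph{reversible}. We take this symmetry as the assumption and drop the assumptions on discrepancy. Individual steps may be arbitrarily large, and the chain may mix arbitrarily slowly.

Our contributions are the following.
\begin{itemize}
\item We prove that the harmonically weighted source and target histories align at rate $1/\sqrt{\log N}$, uniformly over any o-minimal class. The bound has no discrepancy term, no mixing time and no target labels (Theorem~\ref{thm:main}). We also prove a matching lower bound for all weightings (Theorem~\ref{thm:lower}).
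\item We prove a self-alignment inequality for reversible chains (Theorem~\ref{thm:align}). When examples evolve independently, it bounds the error on the newest target task at a polynomial rate (Corollary~\ref{cor:newest}). For pooled tasks and thresholds, the optimal exponent is $1/3$ (Theorem~\ref{thm:third}).
\item We characterize the classes that align without reversibility, and we give a class of VC dimension at most two that fails to align even with it (Theorem~\ref{thm:limits}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setting} defines the model. Section~\ref{sec:framework} gives the error bounds and the learning rule. Section~\ref{sec:lower} studies their tightness, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}
\subsection{Transfer Learning on Evolving Tasks}
Besides~\cite{wuhe,evolunet}, the analyses of gradual self-training also accumulate error over time, exponentially in~\cite{kumar} and linearly in~\cite{wanglizhao}. Saberi et al.~\cite{saberi} prevent accumulation by restricting the data distributions. Lampert~\cite{lampert} and Wang et al.~\cite{edg} extrapolate a learned evolution operator, and their guarantees depend on how well that operator fits. We leave the data distributions unrestricted and never estimate the evolution. Our assumption neither implies nor follows from small consecutive discrepancy.

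\subsection{Learning from Dependent Data}
Learning along a random walk goes back to Aldous and Vazirani~\cite{av}. Uniform convergence rates for dependent samples usually involve mixing coefficients or a spectral gap~\cite{yu,gamarnik}. Adams and Nobel~\cite{adams} prove uniform convergence for VC classes under every ergodic process, but no rate can be uniform over the processes. For martingale differences, uniform rates are governed by the Littlestone dimension~\cite{rst,adversarial}, which is infinite even for thresholds on the line; see also~\cite{dawid}. To our knowledge, Theorem~\ref{thm:main} is the first uniform law for halfspaces whose rate holds over all reversible chains.

\subsection{Logarithmic Averages and Reversibility}
The closest precedent is a theorem of Erd\H{o}s and Hunt~\cite{erdoshunt}. It says that a random walk with continuous symmetric increments is positive half of the time when time $j$ has weight $1/j$. The almost sure central limit theorem uses the same weights~\cite{brosamler}. Our result applies without independent increments and is uniform over a class of sets.

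Reversibility as a substitute for independence is the idea behind Ball's Markov type~\cite{ball}. The cancellation between an increasing map and its inverse, which appears in Lemma~\ref{lem:three} and Theorem~\ref{thm:third}, is related to an argument of Deroin et al.~\cite{deroin}. Our two geometric lemmas are standard forms of cell decomposition and cuttings~\cite{basu,cgs}.

\section{Problem Setting}\label{sec:setting}
Let $\mathcal X$ be the input space, $\mathcal Y=\{0,1\}$ the label space, and $\cH$ a class of hypotheses $h:\mathcal X\to\mathcal Y$. A task is a distribution on $\mathcal X\times\mathcal Y$. The errors of $h$ on the source and target tasks at time stamp $j$ are $\epsilon^s_j(h)$ and $\epsilon^t_j(h)$, under the zero-one loss. At each stamp the learner receives at least one fresh labeled source example, and $\hat\epsilon^s_j(h)$ is the empirical error. No target label is observed.

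\begin{definition}[Reversible Evolution]
An evolution consists of a countable set $\Omega$ of hidden states, a Markov kernel $P$ on $\Omega$ with a stationary distribution $\pi$, and a task $\cD_\omega$ for each $\omega\in\Omega$. It is reversible if $\pi(\omega)P(\omega,\omega')=\pi(\omega')P(\omega',\omega)$ for all $\omega,\omega'$.
\end{definition}

Random walks on finite weighted undirected graphs and Metropolis chains are examples. The learner knows none of $\Omega$, $P$, $\pi$ and $\cD$.

\begin{definition}[Dynamic Source and Target]\label{def:tasks}
Draw $S_0\sim\pi$. Given speeds $\alpha,\beta\in(0,1]$, run two conditionally independent chains $(S^s_j)$ and $(S^t_j)$ from $S_0$, with kernels $P_\alpha=(1-\alpha)I+\alpha P$ and $P_\beta$. The source and target tasks at stamp $j=1,\dots,N$ are $\cD_{S^s_j}$ and $\cD_{S^t_j}$. For probability vectors $w,w'$ on the stamps, the transfer gap is
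\[
G(w,w')=\sup_{h\in\cH}\Big|\sum_{j=1}^N w_j\,\hat\epsilon^s_j(h)-\sum_{j=1}^N w'_j\,\epsilon^t_j(h)\Big|.
\]
\end{definition}

Although $S_0$ is stationary, the realized tasks need not resemble their long-run average or each other. The two histories can have disjoint supports, and the labeling rule can change at every step.

\section{The Proposed Framework}\label{sec:framework}
We first state the error bounds and then describe the learning rule that they justify.

\subsection{Error Bounds}
\begin{definition}[Definable Class~\cite{vdd}]
Fix an o-minimal expansion of the real field. A family $\cF=\{F_\theta\}$ of subsets of $\R^d$, with a finite-dimensional parameter $\theta$, is definable if the parameter set and $\{(z,\theta):z\in F_\theta\}$ are definable. A class $\cH$ on a Euclidean input space is definable if the sets $\{h=1\}$ form a definable family.
\end{definition}

All semialgebraic classes are definable. By Wilkie's theorem~\cite{wilkie}, so is every fixed network architecture built from arithmetic, ReLU, pooling, sigmoid and softmax units, with unbounded weights and inputs. Throughout, $C,c,a$ are positive constants that depend only on the class or family in question.

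Write $\Lambda_N=\sum_{j\le N}1/j\sim\ln N$, and let $w^*_j=1/(j\Lambda_N)$ be the \emph{harmonic weights}.

\begin{theorem}[Harmonic Law]\label{thm:main}
Let $\cH$ be definable. For every reversible evolution, all speeds and all $N$,
\[
\E\,G(w^*,w^*)\le\frac{C}{\sqrt{\Lambda_N}}+\frac{|\ln(\alpha/\beta)|}{\Lambda_N}.
\]
\end{theorem}

The bound decreases with $N$. It does not depend on the number of states, the step sizes, the mixing time or the labels. In effect, each doubling of time contributes one nearly independent task.

The main difficulty is that an early step could affect all later time scales. On a tree, for example, the first step can decide the branch in which the walk stays. The next theorem shows that definable sets cannot detect such an effect in a stationary reversible chain.

For a signed measure $\xi$, let $\|\xi\|_\cF=\sup_{F\in\cF}|\xi(F)|$, and let $\|\xi\|_\TV$ be the same supremum over all measurable sets. For a kernel $Q$ and measures $(\mu_\omega)$, write $(Q\mu)_\omega=\sum_{\omega'}Q(\omega,\omega')\mu_{\omega'}$.

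\begin{theorem}[Self-Alignment]\label{thm:align}
Let $\cF$ be a definable family in $\R^d$, and let $(S,S')$ be one step of a stationary reversible chain with kernel $Q$. If probability measures $\mu_\omega$ satisfy $\|(Q\mu)_\omega-\mu_\omega\|_\TV\le\varepsilon$ for all $\omega$, then
\[
\E\|\mu_S-\mu_{S'}\|_\cF\le C\varepsilon^c .
\]
\end{theorem}

Thus a reversible drift that is small on average is also small in a typical realization, for all sets of $\cF$ at once.

In Definition~\ref{def:tasks}, all examples of a task share one hidden state. Theorem~\ref{thm:align} also covers \emph{independently evolving examples}, where each example follows its own copy of the chain. In this setting the initial source and target states $(S,S')$ are one stationary step of $P$ apart, and the tasks at stamp $j$ are $(P^j\cD)_S$ and $(P^j\cD)_{S'}$.

\begin{corollary}[Newest Target Task]\label{cor:newest}
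Let $\cH$ be definable. Suppose that examples evolve independently under a reversible kernel with $P(\omega,\omega)\ge1/2$ for all $\omega$. With $m$ labeled source examples at stamp $N$,
\[
\E\sup_{h\in\cH}\big|\epsilon^t_{N+1}(h)-\hat\epsilon^s_N(h)\big|\le CN^{-c}+C/\sqrt m .
\]
\end{corollary}

For a fixed hypothesis, a bound of this kind is elementary. The content of the corollary is its uniformity, which is needed when $h$ is chosen with the help of target inputs.

\subsection{Harmonic Pooling}
Theorem~\ref{thm:main} leads to a weighted form of empirical risk minimization:
\[
\hat h\in\arg\min_{h\in\cH}\ \sum_{j=1}^N\frac1j\,\hat\epsilon^s_j(h).
\]
Applying the definition of $G$ to $\hat h$ and to a competitor gives
\[
\sum_j w^*_j\epsilon^t_j(\hat h)\le\inf_{h\in\cH}\sum_j w^*_j\epsilon^t_j(h)+2G(w^*,w^*).
\]
One model trained on the source is therefore asymptotically as good on the weighted target history as the best model chosen with all target labels. More generally, any procedure with output in $\cH$, including one that uses pseudo-labels or feature alignment, can certify its weighted target error from its weighted source training error.

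\section{Tightness of the Bounds}\label{sec:lower}
In this section $\alpha=\beta=1$. A class has infinite Littlestone dimension if and only if it contains arbitrarily long threshold patterns~\cite{almm}. That is, for every $L$ there are inputs $\mathbf x_1,\dots,\mathbf x_L$ and hypotheses $h_0,\dots,h_L$ with
\begin{equation}\label{eq:ladder}
h_k(\mathbf x_i)=\mathbf 1[i>k].
\end{equation}
Halfspaces have this property, and so does every network that can represent thresholds.

\subsection{Results}
\begin{theorem}\label{thm:lower}
Let $\cH$ have infinite Littlestone dimension. For all $N$ and all deterministic weights $w,w'$, the supremum of $\E\,G(w,w')$ over reversible evolutions is at least $1/\sqrt{8\Lambda_N}$. If $w$ or $w'$ is uniform, it is at least $1/4$.
\end{theorem}

For definable classes of infinite Littlestone dimension, the optimal worst-case transfer gap is therefore $\Theta(1/\sqrt{\log N})$, and harmonic weights attain it. The equal weights used in~\cite{wuhe} cannot give a vanishing gap in this model.

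For independently evolving examples, define the pooled discrepancy
\[
\Delta_N=\E\sup_{h\in\cH}\Big|\frac1N\sum_{j=1}^N\big(\epsilon^s_j(h)-\epsilon^t_j(h)\big)\Big|.
\]

\begin{theorem}\label{thm:third}
For the thresholds $\mathbf 1[x>\theta]$ on $\R$, every reversible evolution has $\Delta_N\le2(6/N)^{1/3}$. For every class of infinite Littlestone dimension, the supremum of $\Delta_N$ over reversible evolutions is at least $N^{-1/3}/96$.
\end{theorem}

In particular, the rate $N^{-1/2}$ suggested by ordinary diffusion is false in general.

\subsection{Case Studies}
We now remove each of the two assumptions in turn.

\begin{theorem}\label{thm:limits}
(a) Let $\cH$ be any countable class, and allow evolutions that are not reversible. If $\cH$ has finite Littlestone dimension, then $\E\,G(w^*,w^*)\le C\ln(2\Lambda_N)/\sqrt{\Lambda_N}$. Otherwise the supremum of $\E\,G(w,w')$ equals $1$ for all $N,w,w'$.

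(b) There is a class of VC dimension at most two for which the supremum of $\E\,G(w,w')$ over reversible evolutions equals $1$ for all $N,w,w'$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
When a source and a target evolve by a common reversible mechanism, their histories align on every definable class, however far each has moved. Harmonic weights achieve the optimal rate for the classes that contain thresholds. Independently evolving examples align at a polynomial rate, whose exponent we determine for pooled tasks and thresholds. The best exponent for general definable classes remains open.

\appendix
\section{Appendices}
We use the following facts~\cite{vdd,laskowski}. Definable sets are Borel. First-order constructions and finite unions of families preserve definability. A definable family has finite VC dimension. The members of a definable family of subsets of $\R$ have a uniformly bounded number of boundary points. In particular, if $\cH$ is definable, so is its family of error sets $\{(\mathbf x,y):h(\mathbf x)\ne y\}$.

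\begin{lemma}[Cells]\label{lem:cells}
Let $\cF$ be a definable family in $\R^d$, $d\ge1$. For any $n\ge1$ members of $\cF$, there is a partition of $\R^{d-1}$ into bases $B$, and a partition of each $B\times\R$ into cells, with at most $Cn^a$ cells in total. Each cell lies inside or outside each of the $n$ sets. Each cell over $B$ contains the graph of a function $f:B\to\R$. The cells and the pairs $(B,f)$ come from definable families that depend only on $\cF$.
\end{lemma}
\begin{proof}
Use induction on $d$, with the trivial partition of $\R^0$. Each fiber $F_u=\{t:(u,t)\in F\}$ has at most $b$ boundary points, for some $b\ge1$. Let $g_{F,i}(u)$ be the $i$th one, or $0$ if it does not exist.

For these $nb$ functions, consider the conditions $g(u)<g'(u)$, $g(u)\in F_u$ and $(g(u),g'(u))\subseteq F_u$, allowing infinite endpoints in the last. They define $O(n^3)$ sets from a fixed definable family in $\R^{d-1}$. Take as bases the cells that induction gives for these sets.

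Over a base, the order of the functions is constant. Their distinct graphs and the open bands between them are the required cells. A band contains no boundary point in any fiber, and the listed conditions make its membership constant over the base. For $f$, take $g$, $(g+g')/2$ or $g\pm1$.
\end{proof}

\begin{lemma}[Brackets]\label{lem:brackets}
For each definable family $\cF$ there is a definable family $\cF^*$ with the following property. For every probability measure $\mu$ and $\eta\in(0,1]$, there are at most $C\eta^{-a}$ pairs $F^-\subseteq F^+$ in $\cF^*$, each with $\mu(F^+\setminus F^-)\le\eta$, such that every $F\in\cF$ lies between the sets of some pair.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cells} to the dual sets $\{\theta:z\in F_\theta\}$. For a cell $A$ that meets the parameter set, put $F_A^-=\bigcap_{\theta\in A}F_\theta$ and $F_A^+=\bigcup_{\theta\in A}F_\theta$. These sets form $\cF^*$.

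The gaps $F_A^+\setminus F_A^-$ have finite VC dimension. Hence some $C\eta^{-2}$ points meet every gap of mass greater than $\eta$. Take the cells for the dual sets of these points. Their gaps contain none of the points, so they have mass at most $\eta$.
\end{proof}

For distributions $\rho,\rho'$ on $\R$, let $\KS(\rho,\rho')$ be the supremum distance between their distribution functions. Draw two points from $\rho$ and one from $\rho'$, independently. Let $\Gamma(\rho,\rho')$ be the probability that the last point is the largest, with ties broken uniformly. Then $\Gamma(\rho,\rho)=1/3$, and $\Gamma(\rho,\rho')$ is the $\rho'$-integral of a $[0,1]$-valued function determined by $\rho$.

\begin{lemma}[Three-Sample Inequality]\label{lem:three}
$\Gamma(\rho,\rho')+\Gamma(\rho',\rho)\ge\frac23+\frac13\KS(\rho,\rho')^3$.
\end{lemma}
\begin{proof}
Let $q:(0,2)\to\R$ be the quantile function of $\rho+\rho'$. Put $A(t)=\int_0^t\frac{d\rho}{d(\rho+\rho')}(q(v))\,dv$ and $B(t)=t-A(t)$. The map $q$ sends $dA$ to $\rho$ and $dB$ to $\rho'$, and both measures are uniform on the preimage of each atom. Thus $\Gamma(\rho,\rho')=\int A^2\,dB$. Integration by parts gives
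\[
\Gamma(\rho,\rho')+\Gamma(\rho',\rho)-\tfrac23=\int(A^2-B^2)\,d(B-A)=\tfrac12\int_0^2(A-B)^2\,dt .
\]
The function $A-B$ is $1$-Lipschitz, vanishes at $0$ and $2$, and has maximum modulus at least $\KS(\rho,\rho')$. The last integral is therefore at least $\frac23\KS(\rho,\rho')^3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:align}}
Theorem~\ref{thm:main} depends on this result, so we prove it first. We replace the conditional laws of the last coordinate by kernels of low complexity, and then apply Lemma~\ref{lem:three} in each fiber.

\begin{proof}
Assume $0<\varepsilon\le1$ and use induction on $d$. The case $d=0$ is trivial. Write points as $(u,t)\in\R^{d-1}\times\R$, and let $m_\omega$ be the $u$-marginal of $\mu_\omega$. These marginals satisfy the hypothesis with the same $\varepsilon$. Fix $\eta\in(0,1]$ and an integer $r\ge1$.

\emph{Step 1: simple kernels.} For each $\omega$, take $\eta$-brackets for $\mu_\omega$ and apply Lemma~\ref{lem:cells} to their ends. This gives at most $M\le C\eta^{-a}$ cells $A$, with bases $B_A$ and functions $f_A$. Define the probability kernel
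\[
\lambda_\omega(u)=\sum_A\frac{\mu_\omega(A)}{m_\omega(B_A)}\,\mathbf 1[u\in B_A]\,\delta_{f_A(u)} .
\]
Over a base of mass zero, give weight one to any single cell. The measure $m_\omega\otimes\lambda_\omega$ agrees with $\mu_\omega$ on all cells, and hence on all bracket ends. Therefore
\begin{equation}\label{eq:lift}
\|m_\omega\otimes\lambda_\omega-\mu_\omega\|_\cF\le\eta .
\end{equation}

Let $\cB$ consist of two kinds of sets, where the pairs $(B,f)$ range over the family that Lemma~\ref{lem:cells} gives for $\cF^*$. The first kind is $\{u\in B:(u,f(u))\in F\}$ with $F\in\cF$. The second is the set of $u\in B\cap B'\cap B''$ at which $f(u),f'(u),f''(u)$ are in a specified one of their $13$ weak orders. The family $\cB$ is definable and does not depend on $\eta$. By induction,
\[
\delta:=\E\|m_S-m_{S'}\|_\cB\le C\varepsilon^{c'}\qquad\text{for some }c'\in(0,1].
\]
Let $\lambda,\lambda'$ be mixtures of the kernels $\lambda_\omega$, and let $m,m'$ be probability measures. Expanding over single cells and over triples of cells gives
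\begin{equation}\label{eq:change}
\|(m-m')\otimes\lambda\|_\cF\le M\|m-m'\|_\cB,\qquad
\Big|\int\Gamma(\lambda(u),\lambda'(u))\,d(m-m')\Big|\le13M^3\|m-m'\|_\cB .
\end{equation}

\emph{Step 2: averaging.} Put $\bar\lambda=\frac1r\sum_{i<r}Q^i\lambda$. Telescoping shows that, for every $\omega$ and $u$,
\begin{equation}\label{eq:harmonic}
\|(Q\bar\lambda)_\omega(u)-\bar\lambda_\omega(u)\|_\TV\le1/r .
\end{equation}
Let $(S_i)$ be the stationary chain. Then $m_{S_0}\otimes(Q^i\lambda)_{S_0}=\E[m_{S_0}\otimes\lambda_{S_i}\mid S_0]$. By \eqref{eq:change}, replacing $m_{S_0}$ by $m_{S_i}$ on the right costs at most $Mi\delta$ in expected $\cF$-norm. By \eqref{eq:lift}, the result is within $\eta$ of $(Q^i\mu)_{S_0}$, which is within $i\varepsilon$ of $\mu_{S_0}$. Hence
\begin{equation}\label{eq:model}
\E\|m_S\otimes\bar\lambda_S-\mu_S\|_\cF\le\eta+r\varepsilon+Mr\delta .
\end{equation}

\emph{Step 3: reversal.} Since $\Gamma$ is linear in its second argument, conditioning on $S$ and using \eqref{eq:harmonic} gives
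\[
\E\int\Gamma(\bar\lambda_S,\bar\lambda_{S'})\,dm_S\le\tfrac13+\tfrac1r .
\]
By reversibility, $\E\int\Gamma(\bar\lambda_{S'},\bar\lambda_S)\,dm_{S'}$ has the same bound. In this second integral, replace $m_{S'}$ by $m_S$ using \eqref{eq:change}. Adding the two bounds and applying Lemma~\ref{lem:three} at each $u$ yields
\begin{equation}\label{eq:fiber}
\E\int\KS(\bar\lambda_S,\bar\lambda_{S'})^3\,dm_S\le6/r+39M^3\delta .
\end{equation}

\emph{Step 4: conclusion.} Every fiber of a set in $\cF$ is a union of boundedly many intervals. So $\|m_S\otimes(\bar\lambda_S-\bar\lambda_{S'})\|_\cF\le C\int\KS(\bar\lambda_S,\bar\lambda_{S'})\,dm_S$. Combining \eqref{eq:change}, \eqref{eq:model}, \eqref{eq:fiber} and Jensen's inequality,
\[
\E\|\mu_S-\mu_{S'}\|_\cF\le2(\eta+r\varepsilon+Mr\delta)+M\delta+C\big(1/r+M^3\delta\big)^{1/3}.
\]
Take $\eta=\varepsilon^{c'/(3a+4)}$ and $r=\lceil\eta^{-3}\rceil$. Then $\varepsilon$ and $\delta$ are at most $C\eta^{3a+4}$, so every term is at most $C\eta$.
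\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $\cF$ be the family of error sets. Let $(S_j)$ be a stationary chain with a reversible kernel $Q$, and draw $Z_j\sim\cD_{S_j}$ conditionally independently. Put $W=\sum_{j\le N}\delta_{Z_j}/j$ and $K=\lfloor\log_2N\rfloor+1$, so that $K/2\le\Lambda_N\le K$. The main claim is
\begin{equation}\label{eq:claim}
\E\|X\|_\cF\le C\sqrt K,\qquad X:=W-\E[W\mid S_0].
\end{equation}
Let $\cF'$ consist of the sets of $\cF^*$ and their pairwise differences. It is definable.

\emph{Step 1: decay across time scales.} For $1\le k\le K$, let $\nu_k$ be the part of $W$ with $2^{k-1}\le j<2^k$. Its total mass is deterministic and at most one. Let $\E_k$ condition on $S_0$ and on all $(S_j,Z_j)$ with $1\le j<2^k$. For $k\le0$, it conditions on $S_0$ alone. We show that
\begin{equation}\label{eq:decay}
\E\|\E_{k-\ell}\nu_k-\E_0\nu_k\|_{\cF'}\le C2^{-c\ell}\qquad(\ell\ge0).
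\end{equation}

Only $1\le\ell<k$ needs an argument. Put $\tau=2^{k-\ell}-1$ and $\mu_\omega=\E[\nu_k\mid S_0=\omega]$. The weights in $\nu_k$ form a unimodal sequence with maximum $2^{1-k}$. Shifting this sequence by $\tau$ changes it by at most $\tau2^{1-k}\le2^{1-\ell}$ in total variation. By the Markov property,
\[
\|\E_{k-\ell}\nu_k-\mu_{S_\tau}\|_\TV\le2^{1-\ell},\qquad\|(Q^\tau\mu)_\omega-\mu_\omega\|_\TV\le2^{1-\ell}.
\]
Add one fixed measure to all $\mu_\omega$ to make them probability measures. Theorem~\ref{thm:align}, applied to the reversible kernel $Q^\tau$, now gives \eqref{eq:decay}.

Define $d_{k,\ell}=\E_{k-\ell}\nu_k-\E_{k-\ell-1}\nu_k$ and $Y_{k,\ell}=\|d_{k,\ell}\|_{\cF'}$. Then $X=\sum_{\ell\ge0}\sum_kd_{k,\ell}$, and each inner sum consists of martingale differences. Also $Y_{k,\ell}\le1$, and $\E Y_{k,\ell}\le C2^{-c\ell}$ by \eqref{eq:decay}.

\emph{Step 2: moments for one set.} Let $a\ge1$ be the exponent in Lemma~\ref{lem:brackets}, and put $p=16a$. Write $\|\cdot\|_p$ for the $L^p$ norm conditional on $S_0$, and set
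\[
V=\sum_{\ell\ge0}\Big\|\frac1K\sum_kY_{k,\ell}\Big\|_p^{1/4}.
\]
Since $\E(K^{-1}\sum_kY_{k,\ell})^p\le C2^{-c\ell}$, Jensen's and Minkowski's inequalities give $\E V^2\le C$.

We use two standard martingale inequalities~\cite{burkholder}. For martingale differences, $\|\sum_kd_k\|_p\le C_p\|\sum_kd_k^2\|_{p/2}^{1/2}$. For nonnegative variables $\xi_k$ and any filtration $(\mathcal G_k)$, we have $\|\sum_k\E[\xi_k\mid\mathcal G_k]\|_p\le p\|\sum_k\xi_k\|_p$.

Let $B\in\cF'$ be determined by $S_0$. The second inequality gives $\|\sum_k|d_{k,\ell}(B)|\|_p\le2p\|W(B)\|_p$. The sum $\sum_kd_{k,\ell}(B)^2$ is at most both $\sum_k|d_{k,\ell}(B)|$ and $\sum_kY_{k,\ell}$. Apply the first inequality, take the geometric mean of the two resulting bounds, and sum over $\ell$:
\[
\|X(B)\|_p\le CVK^{1/4}\big(\E_0W(B)+\|X(B)\|_p\big)^{1/4}.
\]
Suppose that $\E_0W(B)\le2\eta K$ with $\eta\ge\frac12K^{-1/2}$. If $\|X(B)\|_p\le\eta K$, the right side is at most $CV\sqrt K\eta^{1/4}$. Otherwise, solving the inequality gives $\|X(B)\|_p\le CV^{4/3}K^{1/3}$. Since $K^{1/3}\le2\sqrt K\eta^{1/4}$, in both cases
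\begin{equation}\label{eq:moment}
\|X(B)\|_p\le C(1+V^2)\sqrt K\,\eta^{1/4}.
\end{equation}

\emph{Step 3: chaining.} Condition on $S_0$. For $0\le i\le I=\lceil\frac12\log_2K\rceil$, take $2^{-i}$-brackets for the probability measure $\E_0W/\Lambda_N$. Let $F_i^-\subseteq F\subseteq F_i^+$ be a bracket for $F$ at level $i$. Because $W$ is a positive measure,
\[
X(F_I^-)-\sqrt K\le X(F)\le X(F_I^+)+\sqrt K .
\]
For either sign,
\[
X(F_I^\pm)=X(F_0^\pm)+\sum_{i=1}^I\big(X(F_i^\pm\setminus F_{i-1}^\pm)-X(F_{i-1}^\pm\setminus F_i^\pm)\big).
\]
As $F$ varies, at most $C2^{2ai}$ sets occur at level $i$. Each belongs to $\cF'$ and has $\E_0W$-mass at most $2\cdot2^{-i}K$. By \eqref{eq:moment}, the conditional expectation of the largest $|X(B)|$ at that level is at most
\[
C2^{2ai/p}(1+V^2)\sqrt K\,2^{-i/4}=C(1+V^2)\sqrt K\,2^{-i/8}.
\]
Summing over $i$ and averaging over $S_0$ proves \eqref{eq:claim}.

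\emph{Step 4: the two tasks.} An empirical measure is the conditional mean of a point mass at one uniformly selected example. Likewise, $\cD_{S_j}$ is the conditional mean of $\delta_{Z_j}$ given the states. By Jensen's inequality, \eqref{eq:claim} therefore applies to the empirical source history with $Q=P_\alpha$, and to the target history with $Q=P_\beta$.

It remains to compare their conditional means. Write $\sum_jw_j^*P_\alpha^j=\sum_{i\ge0}b_i(\alpha)P^i$. The identity $\frac1j\binom ji=\frac1i\binom{j-1}{i-1}$ gives
\[
b_i(\alpha)=\frac{\Pr[\mathrm{Bin}(N,\alpha)\ge i]}{i\Lambda_N}\qquad(i\ge1),
\]
which is nondecreasing in $\alpha$. For $\alpha\le\beta$, the two conditional means thus differ in total variation by at most
\[
b_0(\alpha)-b_0(\beta)=\frac1{\Lambda_N}\sum_{j\le N}\frac{(1-\alpha)^j-(1-\beta)^j}{j}\le\frac{\ln(\beta/\alpha)}{\Lambda_N}.
\]
The case $\alpha>\beta$ is symmetric, and the triangle inequality completes the proof.
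\end{proof}

\subsection{Proof of Corollary~\ref{cor:newest}}
\begin{proof}
Write $P=(I+Q)/2$, where $Q$ is a Markov kernel, and put $\mu=P^N\cD$. The laws $\mathrm{Bin}(N,\frac12)$ and $\mathrm{Bin}(N+1,\frac12)$ are within $N^{-1/2}$ in total variation. Hence $\|(P\mu)_\omega-\mu_\omega\|_\TV\le N^{-1/2}$. Theorem~\ref{thm:align} gives $\E\|\mu_S-(P\mu)_{S'}\|_\cF\le CN^{-c}$ for the error sets. Given $S$, the source examples are i.i.d., so the VC theorem bounds the expected sampling error by $C/\sqrt m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We use a finite version of the ultra-fat-tailed walk studied in~\cite{pemantle}.

\begin{proof}
Take the pattern \eqref{eq:ladder}. Let $\Omega=\{1,\dots,L\}$, and let $\cD_i$ be the point mass at $(\mathbf x_i,0)$. One step adds $\sigma3^R$ modulo $L$, where $\sigma$ is a fair sign and $R$ is independent and uniform on $\{1,\dots,b\}$. This kernel is reversible for the uniform distribution.

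Let $L\to\infty$ and then $b\to\infty$. With probability tending to one, neither walk wraps around and all exponents are distinct. Let $i(j)$ be the index of the largest source exponent among the first $j$. That step determines the sign of the displacement, so
\[
\hat\epsilon_j^s(h_{S_0})=(1+\sigma_{i(j)})/2 .
\]
The target satisfies the same formula with independent signs. Averaging over the target signs shows that the supremum of $\E\,G(w,w')$ is at least $\frac12\E|T|$, where $T=\sum_jw_j\sigma_{i(j)}$ and the exponents are in uniformly random order.

Given that order, $T$ is a Rademacher sum with one coefficient for each record. If there are $J$ records, the coefficients sum to one and so have Euclidean norm at least $J^{-1/2}$. Since $\E J=\Lambda_N$, Khintchine's and Jensen's inequalities give
\[
\E|T|\ge\E(2J)^{-1/2}\ge(2\Lambda_N)^{-1/2}.
\]

For $j\le k$, we have $\E[\sigma_{i(j)}\sigma_{i(k)}]=j/k$. If $w$ is uniform, then $\E|T|\ge\E T^2=(N+1)/(2N)\ge1/2$. The same argument applies to $w'$.
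\end{proof}

\subsection{Proof of Theorem~\ref{thm:third}}
Put $\mu=\frac1N\sum_{j=1}^NP^j\cD$. Then $\|(P\mu)_\omega-\mu_\omega\|_\TV\le1/N$.

\begin{proof}[Proof of the upper bound]
Order the labeled examples lexicographically by $(y,x)$, and embed this order in $\R$. The error set of a threshold is then an interval. Linearity gives $\E\,\Gamma(\mu_S,\mu_{S'})\le\frac13+\frac1N$, and reversibility gives the same bound with $S,S'$ exchanged. By Lemma~\ref{lem:three}, $\E\,\KS(\mu_S,\mu_{S'})^3\le6/N$. Hence $\Delta_N\le2(6/N)^{1/3}$.
\end{proof}

\begin{proof}[Proof of the lower bound]
We first construct a random motion of quantiles, and then realize it by a finite reversible chain.

\emph{Step 1: moving quantiles.} Let $\kappa=N^{-1/3}/8$, and draw $b$ uniformly from $[0,1-\kappa]$. Let $g_b$ be the homeomorphism of $[0,1]$ that fixes all points outside $(b,b+\kappa)$, sends $b+\kappa/3$ to $b+2\kappa/3$, and is linear on the two remaining pieces. Let $g$ equal $g_b$ or $g_b^{-1}$ with equal probability. Both maps are $2$-Lipschitz.

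For every $t$, we have $\E(g(t)-t)^2\le\kappa^3$. For $t\in[\kappa,1-\kappa]$, we also have $\E g(t)=t$, because $\int_0^\kappa(g_0+g_0^{-1})=\kappa^2$. For independent copies $g^{(1)},g^{(2)},\dots$ of $g$, define the nondecreasing function
\[
U(t)=\frac1N\sum_{j=1}^N\E\,g^{(j)}\circ\dots\circ g^{(1)}(t).
\]
Start the motion at $\kappa$ and stop it when it exceeds $1/4$. The expectation of $(t-\kappa)_+^2$ increases by at most $\kappa^3$ per step. The probability of stopping within $N$ steps is thus at most $64N\kappa^3=1/8$. Hence $U(\kappa)\le3/8$, and by reflection $U(1-\kappa)\ge5/8$. It follows that
\begin{equation}\label{eq:spike}
\E\sup_t|U(g(t))-U(t)|\ge\int_0^{1-\kappa}\Big(U\big(b+\tfrac{2\kappa}3\big)-U\big(b+\tfrac\kappa3\big)\Big)db\ge\frac\kappa3\cdot\frac14=\frac{N^{-1/3}}{96}.
\end{equation}

\emph{Step 2: hiding ranks.} For a set $T$ of $2n$ integers and an $n$-element set $I\subseteq[2n]$, let $T_I$ be the elements of $T$ with ranks in $I$. For every $n$ and $\delta>0$, there are $L$ and a random $T\subseteq[L]$ such that the laws of all $T_I$ are pairwise within $\delta$ in total variation. Such distributions are known~\cite{gravin}; here is a short proof.

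By the minimax theorem, the least possible sum of these distances is
\[
\max_{(f_{IJ})}\ \min_T\ \sum_{I,J}\big(f_{IJ}(T_I)-f_{IJ}(T_J)\big),
\]
where each $f_{IJ}$ maps the $n$-subsets of $[L]$ to $[0,1]$. Color each $n$-subset by the values of all $f_{IJ}$, rounded down to multiples of $\delta4^{-2n}$. The number of colors does not depend on $L$. For large $L$, Ramsey's theorem gives a monochromatic $T$, so the displayed quantity is at most $\delta$.

\emph{Step 3: the chain.} Given $g$, let $I(g)$ and $J(g)$ be the sets of ranks of $\{g(i/n)\}_{i=1}^n$ and $\{i/n\}_{i=1}^n$ in their union. Inverting $g$ exchanges $I(g)$ and $J(g)$. With $T$ independent of $g$, the pair $(T_{I(g)},T_{J(g)})$ is therefore exchangeable. Take its law as one step of a stationary reversible chain, and mark each transition with $g$, drawn from its conditional law.

By Step 2, the joint law of the current state and the next mark is within $\delta$ of a product law. Coupling one step at a time shows that, up to total variation $N\delta$, the first $N$ marks are i.i.d.\ and independent of the initial state.

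Using \eqref{eq:ladder}, let $\cD_\omega$ be uniform on $\{(\mathbf x_i,0):i\in\omega\}$. Put $\Phi_\omega(k)=|\omega\cap[1,k]|/n$, which is the accuracy of $h_k$ on $\cD_\omega$. A transition $\omega\to\omega'$ with mark $g$ satisfies
\[
|\Phi_{\omega'}(k)-g(\Phi_\omega(k))|\le2/n\qquad\text{for all }k,
\]
because $\omega$ and $\omega'$ interleave as the two grids do. Iterating, the accuracy of $h_k$ on $\mu_S$ equals $U(\Phi_S(k))$ up to an error whose supremum over $k$ has mean at most $N\delta+2^{N+1}/n$. The same holds for $S'$ by stationarity.

The function $U$ is $2^N$-Lipschitz, and $\Phi_S$ takes every value $i/n$. As $n\to\infty$ and $\delta\to0$, the discrepancy $\Delta_N$ therefore tends to the left side of \eqref{eq:spike}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}
\begin{proof}
(a) Suppose first that the Littlestone dimension is finite. The family $\cF$ of error sets has the same dimension. Its dual also has finite dimension, since threshold patterns are self-dual.

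We use the martingale uniform law of~\cite{rst,adversarial}. For a family of finite Littlestone dimension and adapted random points $Z_1,\dots,Z_r$, it states that
\begin{equation}\label{eq:seq}
\E\Big\|\sum_{i\le r}\big(\delta_{Z_i}-\E[\delta_{Z_i}\mid\text{past}]\big)\Big\|_\cF\le C\sqrt r .
\end{equation}
By sampling and Jensen's inequality, the same bound holds for adapted measures of mass at most one.

We first prove the conclusion of Theorem~\ref{thm:align} without reversibility. Let $f_i=\pm\mathbf 1_{F_i}$ be a function of $(S_{i-1},S_i)$ that attains $\|\mu_{S_i}-\mu_{S_{i-1}}\|_\cF$ up to an arbitrarily small error. Put $\bar f_i=\E[f_i\mid S_{i-1}]$. For $i\le r$, the measure $\mu_{S_i}$ is within $r\varepsilon$ of $\E[\mu_{S_r}\mid S_0,\dots,S_i]$. Hence
\[
\E\int f_i\,d(\mu_{S_i}-\mu_{S_{i-1}})\le\E\int(f_i-\bar f_i)\,d\mu_{S_r}+4r\varepsilon .
\]
Average over $1\le i\le r$, and apply \eqref{eq:seq} to the dual family, separately for the two signs. This gives $\E\|\mu_{S_1}-\mu_{S_0}\|_\cF\le Cr^{-1/2}+4r\varepsilon$, which is at most $C\varepsilon^{1/3}$ for $r=\lceil\varepsilon^{-2/3}\rceil$.

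Consequently \eqref{eq:decay} holds for $\cF$. In the notation of Appendix~\ref{app:main},
\[
X=\sum_{\ell<b}\sum_kd_{k,\ell}+\sum_k(\E_{k-b}\nu_k-\E_0\nu_k).
\]
By \eqref{eq:seq} and \eqref{eq:decay}, $\E\|X\|_\cF\le Cb\sqrt K+CK2^{-cb}$. Take $b=\lceil c^{-1}\log_2(2K)\rceil$ and divide by $\Lambda_N$. The source and target have the same conditional mean, so the bound follows.

Now suppose that the dimension is infinite. Let the states be the words of length less than $L$ over $q$ letters. The chain appends a uniform letter, and it returns to the empty word from length $L-1$. Under the stationary law, the length is uniform. Assign the inputs of \eqref{eq:ladder} to the words in lexicographic order, all with label $0$.

With probability at least $(1-1/q)(1-N/L)$, no reset occurs and the two chains append different first letters. One threshold then separates all source stamps from all target stamps, so $G(w,w')=1$. Let $q,L\to\infty$.

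(b) For each $q,g\ge3$, choose a finite $q$-regular graph of girth greater than $g$~\cite{sachs}. Let $\mathcal X$ be the disjoint union of their vertex sets. Let $\cH$ consist of the indicators of paths with fewer than $g/2$ edges in the graph with parameters $q,g$.

Two vertices are joined by at most one such path. If three vertices lie on one of these paths, every hypothesis containing the outer two also contains the middle one. The VC dimension is therefore at most two.

Run simple random walk on a graph with $g>2N$, and let each task be the current vertex with label $0$. With probability at least $1-2N/q$, the two walks leave $S_0$ by different edges and never backtrack. The source stamps then form a path in $\cH$ that contains no target stamp. So $G(w,w')=1$ on this event. Let $q\to\infty$.
\end{proof}

\subsection{More Discussion}
\paragraph{The initial state.} If the target has taken $r$ extra steps before its first stamp, shifting its weights adds at most $\Lambda_r/\Lambda_N$ to Theorem~\ref{thm:main}. If $S_0$ has density at most $B$ with respect to $\pi$, the bound grows by at most a factor $B$. The upper bound does not use the conditional independence of the two chains.

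\paragraph{The newest task.} Under Definition~\ref{def:tasks}, no learner can guarantee small error at the last target stamp, which is why Corollary~\ref{cor:newest} concerns independently evolving examples. To see this, take two states that switch with probability $1/N$, where $N\ge2$. Give each state its own input and an independent fair label. With probability at least $(1-e^{-2})/8$, the source never switches and the target ends in the other state. Every learner then errs with conditional probability $1/2$.

\paragraph{Constants.} The results identify rates in $N$ for a fixed class. The constants come from cell decomposition and deteriorate quickly with the dimension, so the bounds are not numerical certificates for large networks. We have not evaluated harmonic pooling experimentally.

\end{document}
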